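# Universal thresholds for the primal-dual partition in continuous linear optimization with subgaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study continuous linear semi-infinite programs in $n$ variables whose left-hand sides are random combinations of $m$ given functions on an arbitrary compact space. The coefficients are independent, centered, of unit variance and uniformly subgaussian. Assume that some combination of the functions is positive, that the cost vector and the maximum of the right-hand side are non-zero, and that $\log m=o(n/\log n)$. We prove that, with probability tending to one, the problem is stably inconsistent, stably bounded or stably unbounded according as $n$ lies below, between or above two thresholds, with a fixed relative margin. The thresholds do not depend on the laws of the coefficients. This follows from a universality theorem for subgaussian images of arbitrary closed convex cones, which extends the range of the Oymak–Tropp law from $m$ comparable to $n$ to almost exponential $m$. One side of the transition is universal when $\log m=o(n)$, and the other when $\log m=o(n/\log n)$. Both conditions are sharp.

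**Key words** linear semi-infinite programming – stability – phase transition – universality – statistical dimension

## 1 Introduction

Consider a non-empty compact Hausdorff space $T$ and an integer $n\ge 2$. A parameter $\pi=(a,b,c)\in\Pi:=\mathcal C(T)^n\times\mathcal C(T)\times\mathbb R^n$ determines the pair of problems

$$
P:\ \operatorname{Min}\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T,
$$

$$
D:\ \operatorname{Max}\ \sum_{t}\lambda_tb_t\quad\text{s.t.}\quad\sum_{t}\lambda_ta_t=c,\ \ \lambda\in\mathbb R_+^{(T)},
$$

where $\mathbb R_+^{(T)}$ consists of the finitely supported non-negative functions on $T$. Each problem is inconsistent (I), bounded (B) or unbounded (U). The resulting classes $\Pi_{IU},\Pi_{BB},\dots$, with the primal state written first, form the *primal-dual partition*. Goberna and Todorov [7, 8] showed that only $\Pi_{IU}$, $\Pi_{BB}$ and $\Pi_{UI}$ can have interior points for the uniform norm. They also showed that these three interiors have dense union and contain exactly the problems that are stable for the primal partition, or for the dual one.

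Thus a typical problem is stable, but topology does not tell us which of the three states it has. We address this question for random data. Let $\varphi\in\mathcal C(T)^m$ satisfy $0_m\notin\operatorname{conv}\varphi(T)$, and put

$$
a_t=A\varphi(t),\qquad t\in T, \tag{1}
$$

where the $n\times m$ matrix $A$ has independent, centered, uniformly subgaussian entries of variance one. The data $b$ and $c$ are non-random, with $\max_Tb\neq0$ and $c\ne0_n$. The components of $\varphi$ may be monomials, trigonometric functions, splines or any other continuous functions. Two closed convex cones govern the problem:

$$
C_P:=\Big\{\sum_t\lambda_t\varphi(t):\lambda\in\mathbb R_+^{(T)},\ \sum_t\lambda_tb_t\ge0\Big\}\ \subset\ C_D:=\operatorname{cone}\varphi(T).
$$

The *statistical dimension* $\delta(C)$ of a closed convex cone $C$ is the expected squared norm of the projection of a standard Gaussian vector onto $C$ [2]. We prove that, if $\log m=o(n/\log n)$, Table 1 holds with probability tending to one for each fixed $\varepsilon\in(0,1)$.

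| Number of variables | Class of $\pi$ |
|---|---|
| $\delta(C_P)\ge(1+\varepsilon)n$ | $\operatorname{int}\Pi_{IU}$ |
| $\delta(C_P)\le(1-\varepsilon)n$ and $\delta(C_D)\ge(1+\varepsilon)n$ | $\operatorname{int}\Pi_{BB}$ |
| $\delta(C_D)\le(1-\varepsilon)n$ | $\operatorname{int}\Pi_{UI}$ |

Table 1

The underlying question is whether the image $A(C)$ of a cone is the whole of $\mathbb R^n$, or whether $\ker A$ meets $C$ only at the origin. For Gaussian $A$, the change occurs at $n\approx\delta(C)$ for every $m$ [9, 2], and the probabilities of the states are expressed by conic intrinsic volumes [1]. Exact formulae are also available for symmetric independent points [20] and for Ornstein–Uhlenbeck data [11].

Donoho and Tanner [6] observed experimentally that such thresholds do not depend on the law of the entries. This has been proved for particular polyhedral problems [3, 18]. The closest earlier result is due to Oymak and Tropp [13], who treat arbitrary convex cones and symmetric entries under moment conditions weaker than ours (see also [10]). Their error is measured against the ambient dimension $m$. It locates the transition when $\delta(C)$ is comparable to $m$, but gives no information when $\delta(C)$ is of order $\sqrt m$, for instance. Bounds obtained by chaining [12] allow any $m$, but they lose a constant factor and concern one side of the transition. The regime $n\ll m$ is the natural one in semi-infinite programming, where few variables face a rich family of constraints. It is also the regime of recovery problems with sublinear sparsity or bounded rank.

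Our objective is to determine how large $m$ can be before universality fails for subgaussian entries. Section 2 collects notation and tools, and Section 3 compares $A$ with a Gaussian matrix. Sections 4 and 5 treat the two sides of the transition, under the conditions $\log m=o(n)$ and $\log m=o(n/\log n)$, respectively. Each begins with an example showing that its condition cannot be relaxed. Section 6 establishes Table 1. We make no claim about the critical window $n=(1+o(1))\delta(C)$.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $B_m$ for the closed unit ball of $\mathbb R^m$. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^m$. For a non-empty compact set $X\subset\mathbb R^m$, let
$$h_X(z):=\max_{x\in X}z'x,\qquad w(X):=\mathbb Eh_X(g).$$
If $C$ is a closed convex cone and $X=C\cap B_m$, then $\delta(C)=\mathbb Eh_X(g)^2$. The Gaussian Poincaré inequality therefore gives $w(X)^2\le\delta(C)\le w(X)^2+1$.

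When $X$ is convex, its *Steiner point* $\operatorname{st}X\in X$ is the expectation of the almost surely unique maximizer of $g'x$ on $X$. Evaluating at that maximizer gives

$$
\mathbb Eh_X(z+rg)\ge z'\operatorname{st}X+r\,w(X),\qquad z\in\mathbb R^m,\ r\ge0. \tag{2}
$$

Let $\|\xi\|_{\psi_2}:=\inf\{s>0:\mathbb E\exp(\xi^2/s^2)\le2\}$, and fix $\kappa\ge2$. A random matrix or vector is *admissible* if its entries are independent and have mean $0$, variance $1$ and $\psi_2$-norm at most $\kappa$. They need not be symmetric or identically distributed. Unless stated otherwise, $A$ is an admissible $n\times m$ matrix.

The letter $L$ denotes positive constants that depend only on $\kappa$ and may change at each occurrence. Asymptotic statements refer to any sequence of instances with $n\to\infty$ and $\kappa$ fixed, and *w.h.p.* means with probability tending to one.

For $R\ge1$ put
$$V_R:=\{v\in B_n:\|v\|_\infty\le R/\sqrt n\}.$$
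If $0<\theta<1/2$, each subset of $B_n$ contains a $\theta$-net with at most $(3/\theta)^n\le e^{n/\theta}$ points. One point of the net may be prescribed.

Given $\pi$, let $M:=\operatorname{cone}\{a_t,\ t\in T\}$ and $K:=\operatorname{cone}\{(a_t,b_t),\ t\in T;\ (0_n,-1)\}$. The next lemma is taken from [7, Lemmas 3 and 4].

**Lemma 1** *The following implications hold:*

*(i) If $(0_n,1)\in\operatorname{int}K$, then $\pi\in\operatorname{int}\Pi_{IU}$.*

*(ii) If $c\in\operatorname{int}M$ and some $x$ satisfies $a_t'x>b_t$ for all $t$ (Slater condition), then $\pi\in\operatorname{int}\Pi_{BB}$.*

*(iii) If $c\notin M$ and $0_n\notin\operatorname{conv}\{a_t,\ t\in T\}$, then $\pi\in\operatorname{int}\Pi_{UI}$.*

We use five known probabilistic results. Statement (i) below is the majorizing measure theorem [17], and (ii) consists of standard consequences of it [19, 12]. For (iii) see [4]. Statement (iv) is Sakhanenko's theorem [15, 21], and (v) is Gordon's min-max inequality [9] in integrated form.

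From now on, given finite sets of indices $v$ and $\alpha$, the symbol $\operatorname{opt}$ stands for either $\min_v\max_\alpha$ or $\min_\alpha\max_v$, with the same choice throughout a statement.

**Lemma 2** *Let $X\subset B_m$ be non-empty and compact.*

*(i) There are partitions $\mathcal P_k$ of $X$, $k\ge0$, with $|\mathcal P_k|\le2^{2^k}$, such that*
$$\sum_k2^{k/2}\operatorname{diam}\mathcal P_k(x)\le Lw(X)\qquad\text{for all }x\in X.$$
*Here $\mathcal P_k(x)$ is the cell containing $x$.*

*(ii) If $\zeta$ has independent centered coordinates of $\psi_2$-norm at most $\sigma$, and $s\ge1$, then $\max_X|\zeta'x|\le L\sigma(w(X)+s)$ with probability at least $1-2e^{-s^2}$. Moreover, $\max_X\|Ax\|\le L(w(X)+\sqrt n)$ with probability at least $1-2e^{-n}$.*

*(iii) If $f$ is $1$-Lipschitz, each tail of $f(g)-\mathbb Ef(g)$ at level $s$ has probability at most $e^{-s^2/2}$. If $f$ is also convex and $\xi$ has independent coordinates bounded by $\sigma$, then $\mathbb P\{|f(\xi)-\mathbb Ef(\xi)|>s\}\le Le^{-s^2/(L\sigma^2)}$.*

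*(iv) Let $S$ be a finite sum of independent centered variables $Y_i$, and suppose that $\mu>0$ satisfies $\mu\,\mathbb E|Y_i|^3e^{\mu|Y_i|}\le\mathbb EY_i^2$ for all $i$. Then $S$ can be coupled with a centered normal variable $N$ of the same variance so that $\mathbb Ee^{\mu|S-N|/L}\le1+\mu(\operatorname{Var}S)^{1/2}$.*

*(v) Let $v$ and $x_\alpha$ range over finite families in $B_n$ and $B_m$, and let $\psi(v,\alpha)$ be real numbers. If $G\in\mathbb R^{n\times m}$, $\tilde g\in\mathbb R^n$ and $g$ are independent and standard Gaussian, then*
$$\mathbb E\operatorname{opt}\,[v'Gx_\alpha+\psi]\ge\mathbb E\operatorname{opt}\,\big[\|x_\alpha\|v'\tilde g+\|v\|g'x_\alpha+\psi\big]-1.$$

By (ii), we can fix $L_0=L_0(\kappa)$ such that, whenever $w(X)\le2\sqrt n$,

$$
\max_{x\in X}\|Ax\|\le L_0\sqrt n\quad\text{w.h.p.} \tag{3}
$$

On this event the function $y\mapsto h_X(A'y)$ is $L_0\sqrt n$-Lipschitz.

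**Lemma 3** *For each $\sigma\in(0,1)$ there is $\vartheta=\vartheta(\sigma,\kappa)>0$ with the following property. If $\|v\|\le1$ and $\|v\|_\infty^2\log(2m)\le\vartheta$, then on a suitable probability space*
$$A'v=\|v\|g+\zeta+\rho,$$
*where $\zeta$ has independent centered coordinates of $\psi_2$-norm at most $L\sigma$, and $\mathbb E\exp(\|\rho\|^2/L)\le2$.*

*Proof* We may assume $v\ne0_n$. Apply Lemma 2(iv) independently to each column. The vector $d:=A'v-\|v\|g$ then has independent centered coordinates satisfying
$$\|d_j\|_{\psi_2}\le L,\qquad\mathbb Ee^{\lambda|d_j|}\le1+L\lambda,\qquad\lambda:=\frac1{L\|v\|_\infty}.$$
Note that $\lambda^2\ge\log(2m)/(L\vartheta)$.

Write $d=d^\flat+d^\sharp$, where $d^\flat$ retains the coordinates with $|d_j|\le\sigma^2\lambda/2$. If $\sigma/2<|d_j|\le\sigma^2\lambda/2$, then $d_j^2/\sigma^2\le\lambda|d_j|-\lambda\sigma/4$. Hence, for small $\vartheta$,
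$$\mathbb E\exp\big((d_j^\flat)^2/\sigma^2\big)\le e^{1/4}+(1+L\lambda)e^{-\lambda\sigma/4}\le2,$$
$$\mathbb P\{d_j^\sharp\ne0\}\le(1+L\lambda)e^{-\sigma^2\lambda^2/2}\le m^{-2}.$$
The Cauchy–Schwarz inequality gives $\mathbb E\exp((d_j^\sharp)^2/L)\le1+2/m$, so that $\mathbb E\exp(\|d^\sharp\|^2/L)\le e^2$. Take $\zeta:=d^\flat-\mathbb Ed^\flat$ and $\rho:=d^\sharp-\mathbb Ed^\sharp$, and enlarge $L$. ∎

In particular, if $X\subset B_m$, $w(X)\le2\sqrt n$ and $s\ge1$, then with probability at least $1-4e^{-s^2}$

$$
\max_{x\in X}|\zeta'x|\le L\sigma(\sqrt n+s)\qquad\text{and}\qquad\|\rho\|\le Ls. \tag{4}
$$

**Lemma 4** *There is $\ell=\ell(\kappa)>0$ with the following property. Let $\xi$ be an admissible vector, let $\chi$ be a vector of independent symmetric signs of the same dimension, and let $f$ be convex and $1$-Lipschitz. Then*
$$\mathbb P\{f(\xi)<\mathbb Ef(\ell\chi)-s\}\le Le^{-s^2/L},\qquad s>0.$$

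*Proof* Since $\mathbb E\xi_i^2=1$ and $\mathbb E\xi_i^4\le L$, Hölder's inequality gives $\mathbb E(\xi_i)_+=\mathbb E(\xi_i)_-\ge2\ell$ for some $\ell(\kappa)>0$. By Cauchy–Schwarz, both $\{\xi_i>0\}$ and its complement have probability at least $4\ell^2$. Let $\bar\xi_i$ be the conditional expectation of $\xi_i$ given the indicator of $\{\xi_i>0\}$. It is centered, it is bounded by $L$, and $\mathbb E(\bar\xi_i)_+\ge2\ell$.

We have $\mathbb E(\bar\xi_i-t)_+\ge\mathbb E(\ell\chi_i-t)_+$ for every real $t$. For $|t|\le\ell$, the left side is at least $\ell$ and the right side is at most $\ell$. For $|t|>\ell$, the inequality is Jensen's. Thus $\bar\xi_i$ dominates $\ell\chi_i$ in the convex order, and independence gives $\mathbb Ef(\bar\xi)\ge\mathbb Ef(\ell\chi)$.

If $u$ is a subgradient of $f$ at $\bar\xi$, then
$$f(\xi)\ge f(\bar\xi)+u'(\xi-\bar\xi).$$
Lemma 2(iii) controls the first term. Given $\bar\xi$, the coordinates of $\xi-\bar\xi$ are independent and centered, with $\psi_2$-norm at most $L$. Since $\|u\|\le1$, the second term has $\psi_2$-norm at most $L$. ∎

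## 3 The Gaussian comparison

When $m\gg n$, much of the width of a set may be carried by arbitrarily small scales, and a net with $e^{O(n)}$ points does not see it. The first proposition replaces the contribution of those scales by deterministic numbers.

**Proposition 1** *Let $0<\theta<1/2$. There is $\Lambda=\Lambda(\theta,\kappa)\ge1/\theta$ with the following property. Every non-empty compact $X\subset B_m$ with $w(X)\le2\sqrt n$ is covered by at most $e^{\Lambda n}$ compact convex sets $X_\alpha\subset\operatorname{conv}X$, each meeting $X$ and of diameter at most $\theta$, such that*
$$x_\alpha:=\operatorname{st}X_\alpha,\qquad\omega_\alpha:=w(X_\alpha),\qquad f_\alpha(z):=h_{X_\alpha}(z)-z'x_\alpha$$
*satisfy the following statements:*

*(i) $\mathbb E\max_\alpha|f_\alpha(g)-\omega_\alpha|\le\theta\sqrt n$.*

*(ii) Let $R$ be fixed, $\log m=o(n)$ and $n$ large. For each $z\in\mathbb R^m$ and $v\in V_R$, with probability at least $1-5e^{-2n/\theta}$,*
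$$f_\alpha(z+A'v)\ge\|v\|\omega_\alpha-\theta\sqrt n\qquad\text{for all }\alpha.$$
*If $z=0_m$, then on the same event $f_\alpha(A'v)\le\|v\|\omega_\alpha+\theta\sqrt n$ for all $\alpha$.*

*Proof* Take the partitions of Lemma 2(i), a large integer $q$, and $k_0$ with $n\le2^{k_0}<2n$. Retain the cells of the levels $k_0\le k<k_0+q$ whose diameter is at most $L2^{-k/2}\sqrt n/q$. By Lemma 2(i), they cover $X$. Let the $X_\alpha$ be their closed convex hulls. There are at most $q\,2^{2^qn}$ of them, and their diameters are at most $L/q$.

The Lipschitz constant of $f_\alpha$ is at most $\operatorname{diam}X_\alpha$. Let $0\le r\le1$. For a cell of level $k$, the variable $f_\alpha(z+rg)$ deviates from its mean by more than $(2\cdot2^{k/2}+s)\operatorname{diam}X_\alpha$ with probability at most $2\exp(-2\cdot2^k-s^2/2)$. Summing over the cells shows that, with probability at least $1-e^{-s^2/2}$,

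$$
\max_\alpha|f_\alpha(z+rg)-\mathbb Ef_\alpha(z+rg)|\le L(\sqrt n+s)/q. \tag{5}
$$

By (2), $\mathbb Ef_\alpha(z+rg)\ge r\omega_\alpha$, with equality when $z=0_m$. Integrating (5) gives (i) for large $q$.

For (ii), apply Lemma 3 with a small $\sigma$, and take $s=2\sqrt{n/\theta}$ in (4) and (5). On the event (4),
$$|f_\alpha(z+A'v)-f_\alpha(z+\|v\|g)|\le2\max_X|\zeta'x|+L\|\rho\|/q\le L(\sigma+1/q)s.$$
The total error is at most $\theta\sqrt n$ if $\sigma$ and $1/q$ are small in terms of $\theta$ and $\kappa$. ∎

Next we replace columns of $A$ by Gaussian ones. Keeping the columns that correspond to large coordinates, and applying Gordon's inequality to the resulting hybrid matrix, is an idea of [13]. The smoothing and interpolation are standard in the theory of spin glasses [5, 16]. Here all third derivatives are estimated by averages under a single probability measure, which allows us to sum them without a factor depending on $m$.

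For $J\subset\{1,\dots,m\}$, let $Q_J:=[A_J,\tilde g]$ consist of the columns of $A$ indexed by $J$ and an independent standard Gaussian column. For $x\in\mathbb R^m$, put $\tilde x:=(x_J,\|x_{J^c}\|)\in\mathbb R^{|J|+1}$, so that $\|\tilde x\|=\|x\|$. The vector $g$ is independent of $Q_J$.

**Proposition 2** *Given $0<\theta<1/2$ and $R,\Lambda\ge1$, there are $\tau,\gamma>0$ and $n_0$, depending only on $\theta,R,\Lambda,\kappa$, with the following property. Let $n\ge n_0$, and let $v\in V_R$ and $x_\alpha\in B_m$ range over non-empty families with at most $e^{\Lambda n}$ members each. Suppose that $|J|\le\tau^{-2}$ and that $|x_{\alpha j}|\le\tau$ for all $\alpha$ and all $j\notin J$. Then, for any real numbers $\psi(v,\alpha)$, with probability at least $1-2e^{-\gamma n}$,*

$$
\operatorname{opt}\,[v'Ax_\alpha+\psi]\ge\mathbb E\operatorname{opt}\,\big[v'Q_J\tilde x_\alpha+\|v\|g'x_\alpha+\psi\big]-\theta\sqrt n. \tag{6}
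$$

*Proof* Denote the minimizing index by $o$, the maximizing index by $i$, and the expression $v'Ax_\alpha+\psi$ by $H_{oi}$. Put $\beta:=8\Lambda\sqrt n/\theta$ and
$$F_o:=\frac1\beta\log\sum_ie^{\beta H_{oi}},\qquad F(A):=-\frac1\beta\log\sum_oe^{-\beta F_o}.$$
Then

$$
|F(A)-\operatorname{opt}H|\le\theta\sqrt n/8. \tag{7}
$$

Define probability measures by $\mu(o)\propto e^{-\beta F_o}$, $\nu_o(i)\propto e^{\beta H_{oi}}$ and $\nu(o,i)=\mu(o)\nu_o(i)$. Square brackets denote averages under these measures.

*Concentration.* Let $\Delta_r$ be $F(A)$ minus the value of $F$ after row $r$ is set to zero. Put $Y:=v_r(Ax_\alpha)_r$. With the measures computed at the matrix whose row $r$ is zero,
$$e^{-\beta\Delta_r}=\mu\big[1/\nu_o[e^{\beta Y}]\big].$$
By Jensen's inequality, this number lies between $1/\nu[e^{\beta Y}]$ and $\nu[e^{-\beta Y}]$. Hence $e^{\beta|\Delta_r|}\le\nu[e^{\beta|Y|}]$.

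For each pair of indices, $\|\beta Y\|_{\psi_2}\le LR\Lambda/\theta$. Consequently the expectation of $e^{\beta|\Delta_r|}$, given the other rows, is at most some $\Lambda_1=\Lambda_1(\theta,R,\Lambda,\kappa)$.

Expose the rows in order, with filtration $(\mathcal F_r)$. The martingale differences of $F$ are $d_r=\mathbb E(\Delta_r\mid\mathcal F_r)-\mathbb E(\Delta_r\mid\mathcal F_{r-1})$. They satisfy $\mathbb E(e^{\beta|d_r|}\mid\mathcal F_{r-1})\le\Lambda_1^2$, and therefore
$$\mathbb E(e^{t\beta d_r}\mid\mathcal F_{r-1})\le1+t^2\Lambda_1^2,\qquad|t|\le1.$$
Since $\beta\theta\sqrt n/4=2\Lambda n$, the exponential Markov inequality gives a $\gamma>0$ with

$$
\mathbb P\{|F(A)-\mathbb EF(A)|>\theta\sqrt n/4\}\le2e^{-\gamma n}. \tag{8}
$$

*Interpolation.* Let $\partial$ denote differentiation in the entry $(r,j)$, where $j\notin J$, and put $W:=v_rx_{\alpha j}$. The first three derivatives of $F_o$ are the first three cumulants of $W$ under $\nu_o$, multiplied by $1$, $\beta$ and $\beta^2$. Moreover,
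$$\partial^3F=\mu[\partial^3F_o]-3\beta\operatorname{Cov}_\mu(\partial F_o,\partial^2F_o)+\beta^2\mu\big[(\partial F_o-\mu[\partial F_o])^3\big].$$
Hölder's inequality yields $|\partial^3F|\le L\beta^2\nu[|W|^3]$. Take $\tau\le\theta/(8\Lambda R)$, so that $\beta|W|\le1$. Changing the entry by $z$ then multiplies each mass of $\nu$ by a factor between $e^{-4|z|}$ and $e^{4|z|}$.

Let $G$ be an independent standard Gaussian matrix. Let $A_s$ agree with $A$ on the columns in $J$, and with $\sqrt sA+\sqrt{1-s}\,G$ on the others. If $z$ is the entry $(r,j)$ of $A_s$ and $\dot z$ is its derivative in $s$, then $\mathbb E\dot z=\mathbb E\dot zz=0$. Let $\nu^s$ be the measure associated with $A_s$, and let $\nu^\circ$ be the one obtained after setting this entry to zero. The latter is independent of $(z,\dot z)$. Taylor expansion of $\partial F$ at zero gives
$$
\begin{aligned}
|\mathbb E\,\dot z\,\partial F(A_s)|&\le L\beta^2\,\mathbb E\big(|\dot z|z^2e^{4|z|}\big)\,\mathbb E\nu^\circ[|W|^3]\\
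&\le L\beta^2\big(s^{-1/2}+(1-s)^{-1/2}\big)\,\mathbb E\nu^s[|W|^3].
\end{aligned}
$$
The last step uses $\nu^s\ge e^{-4|z|}\nu^\circ$ and $\mathbb Ee^{-4|z|}\ge e^{-4}$.

The measure $\nu^s$ does not depend on $(r,j)$, and $\sum_{r,\,j\notin J}|v_rx_{\alpha j}|^3\le R\tau/\sqrt n$. Summing over the entries and integrating in $s$, we obtain, for small $\tau$,

$$
|\mathbb EF(A)-\mathbb EF(A_0)|\le L\beta^2R\tau/\sqrt n\le\theta\sqrt n/4. \tag{9}
$$

By (7)–(9), with probability at least $1-2e^{-\gamma n}$ the left side of (6) is at least
$$\mathbb E\operatorname{opt}\,[v'A_0x_\alpha+\psi]-3\theta\sqrt n/4.$$
Condition on $A_J$ and apply Lemma 2(v) to the Gaussian columns. This produces the expression on the right side of (6), except that $g'x_\alpha$ is summed only over $J^c$. Restoring the missing coordinates costs at most $\mathbb E\|g_J\|\le1/\tau$. Finally, $1+1/\tau\le\theta\sqrt n/4$ for large $n$. ∎

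## 4 The pointed phase

The examples in this section and the next use i.i.d. entries with the law
$$\mathbb P\Big\{\xi=\sqrt{(1-q)/q}\Big\}=q,\qquad\mathbb P\Big\{\xi=-\sqrt{q/(1-q)}\Big\}=1-q,$$
where $q\in(0,1)$ does not depend on $n$. Such matrices are admissible for some $\kappa=\kappa(q)$. Canonical basis vectors are denoted by $e_j$.

The first example shows that the condition $\log m=o(n)$ in Theorem 1 cannot be replaced by $\log m\le\eta n$, however small $\eta>0$ is.

*Example 1* Let $0<\eta\le1/5$, $m=\lfloor e^{\eta n}\rfloor$, $T=\{2,\dots,m\}$, $\varphi(t)=e_1-e_t$ and $C=\operatorname{cone}\varphi(T)$. Since $h_{C\cap B_m}(g)\le|g_1|+\max_t|g_t|$, we have $\delta(C)\le(2+o(1))\log m\le n/2$ for large $n$.

Choose $q$ so that $H:=-q\log q-(1-q)\log(1-q)<\eta$. By the law of large numbers, w.h.p. the first column of $A$ takes a value whose probability is $e^{-(H+o(1))n}$. Hence w.h.p. some other column equals it, and $A\varphi(t)=0_n$ for some $t$.

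**Theorem 1** *Fix $\varepsilon\in(0,1)$. Let $A$ be admissible, let $C\subset\mathbb R^m$ be a closed convex cone, and let $c\in\mathbb R^n$ be a non-random unit vector. If*
$$\delta(C)\le(1-\varepsilon)n\qquad\text{and}\qquad\log m=o(n),$$
*then w.h.p. no non-zero $x\in C$ satisfies $Ax\in\mathbb Rc$. In particular, w.h.p. $C\cap\ker A=\{0_m\}$.*

*Proof* Assume $C\ne\{0_m\}$, and let $X$ be the set of unit vectors of $C$. Fix a small $\theta$ and put $R=1/\theta$. Apply Proposition 1 to $X$, and take $\tau,\gamma$ from Proposition 2. Note that $\|x_\alpha\|\ge1-\theta$. Let $V$ be a $\theta$-net of $V_R$ containing $0_n$, and define
$$\psi(v,\alpha):=-\|v\|\omega_\alpha-L_0\sqrt n\,|c'v|.$$

Group the indices $\alpha$ according to the set $J=\{j:|x_{\alpha j}|>\tau\}$. Since $|J|\le\tau^{-2}$, there are at most $(m+1)^{1/\tau^2}=e^{o(n)}$ groups. Thus w.h.p. (6) holds for every group, with $\operatorname{opt}=\min_\alpha\max_{v\in V}$. We estimate the expectation in (6) for one group.

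Let $E_J$ be the event that all unit vectors $u\in\mathbb R^{|J|+1}$ satisfy
$$\big|\|Q_Ju\|-\sqrt n\big|\le\theta\sqrt n,\qquad\sum_r(Q_Ju)_r^4\le Ln,\qquad|c'Q_Ju|\le\theta\sqrt n.$$
The expressions $\|Q_Ju\|^2$, $\sum_r(Q_Ju)_r^4$ and $c'Q_Ju$ are polynomials in $u$ with a bounded number of coefficients. Chebyshev's inequality, applied to those coefficients, shows that $\mathbb P(E_J)\to1$ uniformly in $J$.

On $E_J$, consider $Z:=Q_J\tilde x_\alpha$. Its coordinates of modulus greater than $R$ have total squared norm at most $Ln/R^2$. Delete them, divide by $(1+\theta)\sqrt n$, and take a nearest point $v\in V$. Then $\|v-Z/\sqrt n\|\le L\theta$, and so
$$v'Z-L_0\sqrt n\,|c'v|\ge(1-L\theta)\sqrt n.$$

Put $Y:=\max_\alpha(\omega_\alpha-g'x_\alpha)_+$. Then
$$Y\le h_{C\cap B_m}(-g)+\max_\alpha|f_\alpha(-g)-\omega_\alpha|,$$
so $\mathbb EY\le\sqrt{\delta(C)}+\theta\sqrt n$. The min-max on the right side of (6) is at least $(1-L\theta)\sqrt n-Y$ on $E_J$. It is always non-negative, because $0_n\in V$. Hence w.h.p.

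$$
\min_\alpha\max_{v\in V}\,[v'Ax_\alpha+\psi(v,\alpha)]\ge\big(1-\sqrt{1-\varepsilon}-L\theta\big)\sqrt n. \tag{10}
$$

Apply Proposition 1(ii) to the vectors $-v$, $v\in V$. We find that w.h.p.
$$v'Ax\ge v'Ax_\alpha-\|v\|\omega_\alpha-\theta\sqrt n\qquad\text{for all }\alpha,\ x\in X_\alpha,\ v\in V.$$
If $\theta$ is small, (10) now provides, for each $x\in X$, a vector $v$ with $v'Ax>L_0\sqrt n\,|c'v|$. In view of (3), this excludes $Ax\in\mathbb Rc$. ∎

## 5 The surjective phase

On the other side of the transition, universality breaks down earlier, because a single row of $A$ can prevent surjectivity.

*Example 2* Given $\eta>0$, let
$$k=\Big\lfloor\frac{\log n}{2\log(1/q)}\Big\rfloor,\qquad d=\Big\lfloor\exp\frac{\eta n}{2\log n}\Big\rfloor,\qquad m=k(d+1).$$
Then $\log m\le\eta n/\log n$ for large $n$. Index the coordinates by pairs $(i,j)$ with $1\le i\le k$ and $0\le j\le d$. Put $T=\{1,\dots,k\}\times\{1,\dots,d\}$, $\varphi(i,j)=2e_{i0}-e_{ij}$ and $C=\operatorname{cone}\varphi(T)$.

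This cone is an orthogonal product of $k$ cones, each of statistical dimension at least $\frac15(\mathbb E\max_{j\le d}g_j)^2=(\frac25+o(1))\log d$. If $q$ is close enough to $1$, then $\delta(C)\ge2n$ for large $n$.

A given row of $A$ is positive at all the positions $(i,0)$ with probability $q^k\ge n^{-1/2}$. So w.h.p. such a row exists. Its scalar product with every $\varphi(t)$ is positive, and hence $A(C)\ne\mathbb R^n$.

The next proposition excludes this obstruction, together with those involving few rows, when $\log m=o(n/\log n)$.

**Proposition 3** *Let $X\subset B_m$ be compact, with $\sqrt n\le w(X)\le2\sqrt n$. Let $p=2^r-1$ satisfy $\log(2m)=o(p)$ and $p\log n=o(n)$. Then w.h.p. every $u\in\mathbb R^n$ with at most $p$ non-zero coordinates satisfies*
$$h_X(A'u)\ge\frac1L\sqrt{\frac np}\,\|u\|_1.$$

*Proof* Normalize $\|u\|_1=1$ and round the coordinates towards zero to multiples of $n^{-2}$. By (3), this changes $h_X(A'u)$ by at most $L_0/\sqrt n$. It therefore suffices to treat grid vectors with $1/2\le\|u\|_1\le1$.

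Order the coordinates by decreasing modulus. Split the first $p$ into consecutive blocks $I_0,\dots,I_{r-1}$ with $|I_j|=2^j$, and let $u^j$ be the restriction of $u$ to $I_j$. For $0\le j\le r$ define
$$z_j:=\sum_{i<j}A'u^i,\qquad s_j:=\sum_{i\ge j}\|u^i\|_1,\qquad p_j:=\sum_{i\ge j}|I_i|.$$
Let $\bar\chi_k$ be the average of $k$ independent vectors of independent symmetric signs in $\mathbb R^m$. With $\ell$ from Lemma 4, put
$$H_j(z,s):=\mathbb Eh_X(z+\ell s\bar\chi_{p_j})\quad(j<r),\qquad H_r(z,0):=h_X(z).$$
We claim that w.h.p., for all grid vectors $u$ and all $j<r$,

$$
H_{j+1}(z_{j+1},s_{j+1})\ge H_j(z_j,s_j)-L\|u^j\|\sqrt{2^j\log n}. \tag{11}
$$

This inequality depends on $u$ only through $I_0,\dots,I_j$, the vectors $u^0,\dots,u^j$ and the single number $s_{j+1}$. These data can be chosen in at most $n^{L2^j}$ ways. Fix them, and condition on the rows in the earlier blocks. The left side of (11) is then a convex $\|u^j\|$-Lipschitz function of the entries in the rows $I_j$.

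If those entries are replaced by $\ell$ times independent signs, the expectation of the left side becomes
$$\mathbb Eh_X\Big(z_j+\ell\sum_{i=1}^{p_j}t_i\chi^i\Big),$$
where the $\chi^i$ are independent sign vectors and $\sum_i|t_i|=s_j$. This expression is convex in $t$ and invariant under permutations and sign changes of the $t_i$. It is therefore at least its value at $t_i=s_j/p_j$, which is $H_j(z_j,s_j)$.

By Lemma 4 and a union bound, the probability that (11) fails at level $j$ is at most $n^{-2^j}$, provided its constant is large enough. The claim follows.

The ordering gives $\sum_j2^{j/2}\|u^j\|\le\sum_j2^j\|u^j\|_\infty\le3\|u\|_1$. Adding the inequalities (11), we obtain
$$h_X(A'u)\ge\big(\ell\,\mathbb Eh_X(\bar\chi_p)-L\sqrt{\log n}\big)\|u\|_1.$$
Apply Lemma 3 to a $p\times m$ sign matrix and $v=p^{-1/2}(1,\dots,1)$. For a small fixed $\sigma$ and large $n$, it gives
$$\sqrt p\,\mathbb Eh_X(\bar\chi_p)\ge w(X)-L\sigma(w(X)+1)-L\ge\sqrt n/2.$$
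Since $\log n=o(n/p)$, the proof is complete. ∎

**Theorem 2** *Fix $\varepsilon\in(0,1)$. Let $A$ be admissible and let $C\subset\mathbb R^m$ be a closed convex cone. If*
$$\delta(C)\ge(1+\varepsilon)n\qquad\text{and}\qquad\log m=o(n/\log n),$$
*then w.h.p. $A(C)=\mathbb R^n$.*

*Proof* Surjectivity is preserved when rows are deleted. After appending Gaussian rows, we may therefore assume that $n=\lfloor\delta(C)/(1+\varepsilon)\rfloor$. Put $X:=C\cap B_m$, $h:=h_X$ and $w:=w(X)$. For large $n$,
$$(1+\varepsilon/3)\sqrt n\le w\le2\sqrt n.$$
A convex cone other than $\mathbb R^n$ lies in a closed half-space through the origin. So it suffices to prove that w.h.p. $h(A'y)>0$ for all $y\ne0_n$. As is customary in the study of least singular values [14], we decompose $y$ according to the sizes of its coordinates.

*Step 1: nearly sparse vectors.* The hypothesis on $m$ allows us to choose $p$ as in Proposition 3. Write $y=u+v$, where $u$ retains the $p$ coordinates of largest modulus. By Proposition 3 and (3), there is $L_1=L_1(\kappa)$ such that w.h.p. $h(A'y)>0$ whenever $\|v\|\le\|u\|_1/(L_1\sqrt p)$. Each remaining $y$ can be normalized so that

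$$
\|v\|=1,\qquad\|u\|_1\le L_1\sqrt p,\qquad\|v\|_\infty\le L_1/\sqrt p. \tag{12}
$$

*Step 2: scales and nets.* Fix a small $\theta$, take $\Lambda$ from Proposition 1, and put $q=\lceil\theta^{-2}\rceil$. We define constants $1=R_0<R_1<\dots<R_q$ recursively.

Given $R_j$, let $\tau_j,\gamma_j$ be the constants of Proposition 2 for $\theta,R_j,\Lambda$. For each index set $I$ with $|I|\le n/R_{j+1}^2$, take a $\theta$-net, of cardinality at most $(3/\theta)^{|I|}$, in
$$\{v\in B_n:\operatorname{supp}v\subset I,\ \|v\|_\infty\le L_1/\sqrt p\}.$$
Let $W_j$ be the union of these nets. Then $\log|W_j|\le nR_{j+1}^{-2}\log(3eR_{j+1}^2/\theta)$. We choose $R_{j+1}$ so large that

$$
\log|W_j|\le\min\{\theta^2,\gamma_j/2\}\,n. \tag{13}
$$

Let $U$ be the set of vectors $u\in n^{-2}\mathbb Z^n$ with at most $p$ non-zero coordinates and $\|u\|_1\le L_1\sqrt p$. Then $\log|U|=o(n)$.

For any non-random $x\in B_m$, w.h.p.

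$$
|(u+v^+)'Ax|\le L\theta\sqrt n\qquad\text{for all }u\in U,\ j<q,\ v^+\in W_j\cup\{0_n\}. \tag{14}
$$

Indeed, w.h.p. $\|Ax\|_\infty\le L\sqrt{\log n}$, which gives $|u'Ax|\le L\sqrt{p\log n}=o(\sqrt n)$. Each $(v^+)'Ax$ has $\psi_2$-norm at most $L$, so (13) and a union bound handle the other term.

*Step 3: the intermediate coordinates.* We show that w.h.p., for all $j<q$ and all $u\in U$, $v^+\in W_j$ with disjoint supports,

$$
h(A'(u+v^+))\ge\|v^+\|w-L\theta\sqrt n. \tag{15}
$$

Fix such a pair, condition on the rows in $\operatorname{supp}u$, and put $z=A'u$. Since $\log(2m)=o(p)$, Lemma 3 applies to $v^+$ with $\sigma=\theta$. Use (4) and Gaussian concentration with $s=2\theta\sqrt n$, and then (2). With probability at least $1-5e^{-2\theta^2n}$,
$$h(z+A'v^+)\ge\mathbb E_g\,h(z+\|v^+\|g)-L\theta\sqrt n\ge\|v^+\|w+u'A\operatorname{st}X-L\theta\sqrt n.$$
A union bound based on (13), together with (14), proves (15).

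*Step 4: the small coordinates.* We show that w.h.p., for all $j<q$, all $\bar u\in U+W_j$ and all $v\in V_{R_j}$ vanishing on $\operatorname{supp}\bar u$,

$$
h(A'(\bar u+v))\ge\|v\|(w-\sqrt n)-L\theta\sqrt n. \tag{16}
$$

Let $\tau:=\min_j\tau_j$. The proof of Proposition 2 remains valid, with the same $\gamma_j$, when $\tau_j$ is decreased to $\tau$. The compact convex sets
$$X^J:=\{x\in X:|x_k|\le\tau\text{ for }k\notin J\},\qquad|J|\le\tau^{-2},$$
cover $X$, and there are $e^{o(n)}$ of them. Gaussian concentration gives $w\le\max_Jw(X^J)+o(\sqrt n)$. Fix a maximizing $J$ and apply Proposition 1 to $X^J$. All the points $x_\alpha$ belong to $X^J$.

Let $\alpha(g)$ be the first index attaining $Y:=\max_\alpha(g'x_\alpha+\omega_\alpha)$, and put $\hat x:=\mathbb Ex_{\alpha(g)}$. We have
$$Y\ge h_{X^J}(g)-\max_\alpha|f_\alpha(g)-\omega_\alpha|.$$
Also $\mathbb E\|Q_J'Q_J-nI\|=O(\sqrt n)$, since $|J|$ is bounded. Hence

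$$
\mathbb E(w-Y)_+\le\theta\sqrt n+o(\sqrt n),\qquad\mathbb E(\|Q_J\|-\sqrt n)_+=O(1). \tag{17}
$$

Now fix $j$ and $\bar u$, condition on the rows in $\operatorname{supp}\bar u$, and put $z=A'\bar u$. Let $V$ be a $\theta$-net in the set of vectors of $V_{R_j}$ that vanish on $\operatorname{supp}\bar u$. The vectors $A'v$, $v\in V$, do not involve the conditioned rows. We may thus apply Propositions 1 and 2 with those rows replaced by independent copies. Define
$$\psi(v,\alpha):=z'(x_\alpha-\hat x)+\|v\|(\omega_\alpha-w+\sqrt n).$$

By Proposition 1(ii), with probability at least $1-5e^{-n/\theta}$, every $v\in V$ satisfies
$$h(z+A'v)-\|v\|(w-\sqrt n)-z'\hat x\ge\max_\alpha\,[v'Ax_\alpha+\psi(v,\alpha)]-\theta\sqrt n.$$
Apply (6) with $\operatorname{opt}=\min_v\max_\alpha$. The choice $\alpha=\alpha(g)$ shows that the min-max on its right side is at least
$$z'(x_{\alpha(g)}-\hat x)-(w-Y)_+-(\|Q_J\|-\sqrt n)_+.$$
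The first term has expectation zero, and (17) controls the others. So, outside an event of probability at most $5e^{-n/\theta}+2e^{-\gamma_jn}$,
$$h(A'(\bar u+v))\ge\|v\|(w-\sqrt n)+\bar u'A\hat x-L\theta\sqrt n\qquad\text{for all }v\in V.$$
By (13), we can take a union bound over $j$ and $\bar u$. The point $\hat x$ is non-random and does not depend on $\bar u$, so (14) applies to it. Finally, (3) extends the estimate from the net to all the vectors in (16).

*Step 5: conclusion.* Let $y=u+v$ satisfy (12). For some $j<q$, the coordinates of $v$ with $R_j<\sqrt n|v_i|\le R_{j+1}$ have Euclidean norm at most $\theta$. Let $v^+$ and $v^-$ retain the coordinates above and below this band. Then $v^+$ has at most $n/R_{j+1}^2$ non-zero coordinates, $v^-\in V_{R_j}$, and $\|v^+\|\ge1-\|v^-\|-\theta$.

Discard the band, and approximate $u$ and $v^+$ by points of $U$ and $W_j$ without enlarging their supports. By (3), this changes $h(A'y)$ by at most $L\theta\sqrt n$. From (15) and (16) we get, respectively,
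$$h(A'y)\ge\big(1-L\|v^-\|-L\theta\big)\sqrt n,\qquad h(A'y)\ge\Big(\frac\varepsilon3\|v^-\|-L\theta\Big)\sqrt n,$$
where $L$ does not depend on $\theta$. For small $\theta$, the first bound is positive if $\|v^-\|\le1/(2L)$, and the second is positive otherwise. ∎

Theorems 1 and 2 also locate the transition in convex recovery problems.

**Corollary 1** *Let $A$ be admissible, $\log m=o(n/\log n)$, and $\varepsilon\in(0,1)$ fixed. Let $f:\mathbb R^m\to\mathbb R$ be convex, and let $x_0$ be a point that does not minimize $f$. Denote by $C$ the cone of directions in which the directional derivative of $f$ at $x_0$ is non-positive, and consider the problem $\operatorname{Min}\{f(x):Ax=Ax_0\}$.*

*(i) If $\delta(C)\le(1-\varepsilon)n$, then w.h.p. $x_0$ is its unique solution.*

*(ii) If $\delta(C)\ge(1+\varepsilon)n$, then w.h.p. $x_0$ is not a solution.*

*Proof* A feasible $x$ with $f(x)\le f(x_0)$ satisfies $x-x_0\in C\cap\ker A$, so (i) follows from Theorem 1. For (ii), the interior of $C$ is the non-empty set of directions with negative derivative. Linear maps commute with relative interiors of convex sets, so Theorem 2 gives $A(\operatorname{int}C)=\mathbb R^n$. Hence $\ker A$ contains such a direction. ∎

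The corollary applies whenever $m$ is polynomial in $n$. This includes $\ell_1$ recovery of vectors with about $m^a$ non-zero entries, $0<a<1$, and nuclear norm recovery of square matrices of bounded rank.

## 6 The primal-dual partition

We return to the model (1), in which $T$, $m$, $\varphi$, $b$ and $c$ are non-random and may depend on $n$. The cones $C_P$ and $C_D$ are closed, because each is either $\{0_m\}$ or generated by a compact convex set not containing the origin.

**Theorem 3** *Let $a_t=A\varphi(t)$ with $A$ admissible. Assume that $0_m\notin\operatorname{conv}\varphi(T)$, $\max_Tb\ne0$, $c\ne0_n$ and $\log m=o(n/\log n)$. For each fixed $\varepsilon\in(0,1)$:*

*(i) If $\delta(C_P)\ge(1+\varepsilon)n$, then w.h.p. $\pi\in\operatorname{int}\Pi_{IU}$.*

*(ii) If $\delta(C_P)\le(1-\varepsilon)n$ and $\delta(C_D)\ge(1+\varepsilon)n$, then w.h.p. $\pi\in\operatorname{int}\Pi_{BB}$.*

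*(iii) If $\delta(C_D)\le(1-\varepsilon)n$, then w.h.p. $\pi\in\operatorname{int}\Pi_{UI}$. Here $\log m=o(n)$ suffices.*

*Moreover, for every $\eta>0$, statement (i) fails for some bounded i.i.d. entries under the weaker assumption $\log m\le\eta n/\log n$. Likewise, (iii) fails under the assumption $\log m\le\eta n$.*

*Proof* Observe that $M=A(C_D)$.

(i) Since $C_P\ne\{0_m\}$ and $\max_Tb\ne0$, there is $s\in T$ with $b_s>0$. By Theorem 2, w.h.p. $A(C_P)=\mathbb R^n$. Then some $\lambda\in\mathbb R_+^{(T)}$ satisfies $\sum_t\lambda_ta_t=-a_s$ and $\sum_t\lambda_tb_t\ge0$. Adding $(a_s,b_s)$ shows that $(0_n,1)\in K$. Thus $K$ contains the vertical line and projects onto $M=\mathbb R^n$. It follows that $K=\mathbb R^{n+1}$, and Lemma 1(i) applies.

(ii) By Theorems 1 and 2, w.h.p. $C_P\cap\ker A=\{0_m\}$ and $M=\mathbb R^n$. Since $0_m\notin\operatorname{conv}\varphi(T)$, the compact set $\operatorname{conv}\{(a_t,b_t),\ t\in T\}$ is then disjoint from $\{0_n\}\times\mathbb R_+$. Strict separation gives $y\in\mathbb R^n$ and $s\ge0$ with $a_t'y>sb_t$ for all $t$. By compactness, we can increase $s$ slightly and so assume $s>0$. Then $y/s$ is a Slater point, and Lemma 1(ii) applies.

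(iii) Theorem 1, applied to $C_D$ and $c/\|c\|$, shows that w.h.p. $c\notin M$ and $0_n\notin\operatorname{conv}\{a_t,\ t\in T\}$. Lemma 1(iii) applies.

For the last assertions take $b\equiv1$, so that $C_P=C_D$. In Example 2 we have $\delta(C_P)\ge2n$, but w.h.p. $P$ satisfies the Slater condition. In Example 1 we have $\delta(C_D)\le n/2$, but w.h.p. $P$ contains the constraint $0\ge1$. ∎

The final example exhibits all three phases, with an infinite index set and $m/n\to\infty$.

*Example 3* Let $T=[-1,1]^k$ and $\varphi(t)=(1,k^{-a}t)$, where $1/2<a<1$. Fix $\lambda>0$, put $\beta:=\mathbb P\{|g_1|\le\lambda\}$, and let $b_t=k^{-1}\sum_it_i-\beta$. Then $P$ is the robust counterpart of one linear inequality under box uncertainty.

The vectors in $\operatorname{conv}\varphi(T)$ have norm $1+o(1)$, uniformly. So, up to a factor $1+o(1)$, the support function of $C_D\cap B_{k+1}$ at $(g_0,g)$ is $(g_0+k^{-a}\|g\|_1)_+$. For $C_P$, the term $\|g\|_1$ is replaced by
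$$\max\Big\{g't:t\in T,\ \sum_it_i\ge\beta k\Big\}=\min_{s\ge0}\Big(\sum_i|g_i+s|-s\beta k\Big).$$
Divided by $k$, this converges in mean square to $\mathbb E|g_1+\lambda|-\lambda\beta=\sqrt{2/\pi}\,e^{-\lambda^2/2}$, by the law of large numbers and convexity in $s$. Therefore
$$\delta(C_P)\sim\frac2\pi e^{-\lambda^2}k^{2-2a},\qquad\delta(C_D)\sim\frac2\pi k^{2-2a}.$$
Let $n\sim\frac2\pi rk^{2-2a}$ with $r>0$ fixed, and let $c\ne0_n$. For every admissible $A$, the problem is w.h.p. stably inconsistent if $r<e^{-\lambda^2}$, stably bounded if $e^{-\lambda^2}<r<1$, and stably unbounded if $r>1$.

## References

1. Amelunxen, D. and Bürgisser, P., 2012, Intrinsic volumes of symmetric cones. arXiv:1205.1863.
2. Amelunxen, D., Lotz, M., McCoy, M.B. and Tropp, J.A., 2014, Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, **3**, 224–294.
3. Bayati, M., Lelarge, M. and Montanari, A., 2015, Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, **25**, 753–822.
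4. Boucheron, S., Lugosi, G. and Massart, P., 2013, *Concentration Inequalities* (Oxford: Oxford University Press).
5. Carmona, P. and Hu, Y., 2006, Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.*, **42**, 215–222.
6. Donoho, D. and Tanner, J., 2009, Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing. *Phil. Trans. R. Soc. A*, **367**, 4273–4293.
7. Goberna, M.A. and Todorov, M.I., 2007, Primal, dual and primal-dual partitions in continuous linear optimization. *Optimization*, **56**, 617–628.
8. Goberna, M.A. and Todorov, M.I., 2009, Primal-dual stability in continuous linear optimization. *Math. Programming*, **116**, 129–146.
9. Gordon, Y., 1988, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317 (Berlin: Springer), 84–106.
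10. Han, Q. and Shen, Y., 2023, Universality of regularized regression estimators in high dimensions. *Ann. Statist.*, **51**, 1799–1823.
11. Kabluchko, Z., 2026, Ornstein–Uhlenbeck spirals: absorption probabilities and conic intrinsic volumes. arXiv:2610.37911.
12. Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R., 2017, A simple tool for bounding the deviation of random matrices on geometric sets. In: *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2169 (Cham: Springer), 277–299.
13. Oymak, S. and Tropp, J.A., 2018, Universality laws for randomized dimension reduction, with applications. *Inf. Inference*, **7**, 337–446.
14. Rudelson, M. and Vershynin, R., 2008, The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, **218**, 600–633.
15. Sakhanenko, A.I., 1984, Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed (in Russian). *Trudy Inst. Mat. SO AN SSSR*, **3**, 4–49.
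16. Talagrand, M., 2011, *Mean Field Models for Spin Glasses*, Vol. I (Berlin: Springer).
17. Talagrand, M., 2014, *Upper and Lower Bounds for Stochastic Processes* (Berlin: Springer).
18. Tikhomirov, K., 2023, On the probability that convex hull of random points contains the origin. arXiv:2304.13133.
19. Vershynin, R., 2018, *High-Dimensional Probability* (Cambridge: Cambridge University Press).
20. Wendel, J.G., 1962, A problem in geometric probability. *Math. Scand.*, **11**, 109–111.
21. Zaitsev, A.Yu., 2013, The accuracy of strong Gaussian approximation for sums of independent random vectors. *Russian Math. Surveys*, **68**, 721–761.
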